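# Mixtures of Autoregressive Models Limit Their Own Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood of a mixture of $m$ Gaussian autoregressions with multinomial logit weights (a MixAR model), fitted to $N$ observations. The lag is fixed, the component parameters range over a compact box, and no penalty is used. We prove that surplus components must coincide exactly. With high probability, and simultaneously for all $m$, every critical point of the likelihood that meets an explicit regularity condition has at most $(\log N)^C$ distinct components. This covers local maxima, saddle points and fixed points of the EM algorithm. The data need not be stationary or come from the model, and the result also holds for mixtures of experts in regression. For almost every MixAR process obeying the standard stability condition, we deduce that adding components until two coincide is a sound specification procedure. It stops after polylogarithmically many steps, does not stop too early, and returns a model with prediction risk at most $(\log N)^C/N$.

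KEY WORDS: Mixtures of autoregressions, mixtures of experts, over-parameterization, self-regularization, model selection, EM algorithm.

## 1 Introduction

The MixAR$(m;d)$ model of Zeevi, Meir and Adler (2000), henceforth ZMA, draws each observation from one of $m$ Gaussian AR$(d)$ models, with probabilities that depend on the lag vector. It is the time series form of the mixture of experts of Jacobs *et al.* (1991).

ZMA reported two phenomena that they left unexplained. First, heavily parameterized fits predicted well: their sunspot model had 81 parameters for 221 observations. Second, as $m$ increased, two of the fitted autoregressions abruptly became indistinguishable. They used this degeneracy to choose $m$, and singled out over-parameterization and model selection as main open problems.

An approximation argument shows that few components *suffice* to imitate any mixture. It does not show that a fitted model *uses* few, since each new component could bring a further small gain in likelihood. We prove that the gains come to an end. Our contributions are as follows.

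1. A polylogarithmic bound on the number of distinct components at all regular critical points of the likelihood, uniformly in $m$; see Theorem 4.1.
2. A proof that almost every MixAR model is regular; see Proposition 4.1.
3. A justification of specification by degeneracy, with a prediction bound that does not involve $m$; see Theorem 5.1.

Section 2 sets up the model and Section 3 reviews related work. Sections 4 and 5 state the results, and Section 6 discusses their limits. The proofs are in Appendix A.

## 2 Model Formulation

Write $z=(x,y)\in\mathbb R^d\times\mathbb R$. A *component* is a point $\omega=(a,\theta,\theta_0,v)$, consisting of a gate slope, AR coefficients, an intercept and a variance. It ranges over a fixed box $\Omega$, a product of $2d+2$ compact intervals on which $v>0$. Put
$$k_\omega(z)=e^{a^Tx}(2\pi v)^{-1/2}\exp\{-(y-\theta^Tx-\theta_0)^2/2v\}.$$
For a signed measure $\mu$ on $\Omega$ let $F_\mu=\int k_\omega\,d\mu$, and write $\bar F(x)=\int F(x,y)\,dy$.

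A MixAR$(m;d)$ model has components $\omega_1,\dots,\omega_m$ and unrestricted gate intercepts $b_1,\dots,b_m$. Its transition density is
$$p_G(y|x)=\frac{F_G(x,y)}{\bar F_G(x)},\qquad G=\frac{\sum_je^{b_j}\delta_{\omega_j}}{\sum_je^{b_j}} .$$
The distinct components are the atoms of $G$. Given observations $X_1,\dots,X_N$, the log-likelihood is $\mathcal L(G)=\sum_t\log p_G(y_t|x_t)$. We consider two designs.

* *Autoregressive:* $z_t=(X_{t-1},\dots,X_{t-d},X_t)$ for $d<t\le N$. This is the reduced likelihood (9) of ZMA.
* *Regression:* the observations are cut into disjoint blocks $z_t$ of length $d+1$.

**Definition 2.1** *A coordinate of a component is* free *if it is not at an endpoint of its interval. A parameter vector is a* critical point *if the derivatives of $\mathcal L$ in all $b_j$ and all free coordinates vanish.*

This includes all local maxima over the box. It also includes every unconstrained stationary point with components in $\Omega$, such as the EM limit points of ZMA, Proposition 7.1.

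Let $\lambda=\log F_G$, so that $\lambda_y=\partial_y\log p_G$. A prime denotes $\partial/\partial x_d$, and we set $w=\lambda_y''$. A tilde means that $x_d$ is replaced by a new variable $\tilde x_d$. Let $W_1$ be the Wronskian in $y$ of the nine functions
$$w\tilde w,\qquad \tilde w\lambda_y',\ \ \tilde w\lambda_y,\ \ \tilde wy,\ \ \tilde w,\qquad w\tilde\lambda_y',\ \ w\tilde\lambda_y,\ \ wy,\ \ w, \tag{1}$$
and let $W_2$ be the Wronskian in $x_d$ of $w,w',w_y$.

**Definition 2.2** *The* regularity *of $G$ is $\nu(G)=\min(\max|W_1|,\max|W_2|)$ in the autoregressive design, and $\nu(G)=\max|\lambda_{yyy}|$ in the regression design. The maxima are over arguments in $[-1,1]$.*

**Remark 2.1** The regularity depends only on $p_G$. It involves neither the separation of the components nor the size of their weights. In the regression design it vanishes exactly when $p_G(\cdot|x)$ is Gaussian for every $x$. In the autoregressive design it also vanishes for some other special densities, such as those that ignore the last lag.

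## 3 Relation to Other Work

For ordinary mixtures, Lindsay (1983) showed that the likelihood has a maximizer with at most $N$ atoms. Polyanskiy and Wu (2020) reduced this to $O(\log N)$ for univariate Gaussian location mixtures, and named the effect *self-regularization*. Han, Shen and Wu (2026) obtained the sharp order $(\log N/\log\log N)^d$ in dimension $d$. Jiang (2026) proved a similar bound for a randomly reweighted likelihood.

These results have far better exponents than ours. They concern the global maximizer of a concave likelihood, with known variances and non-overlapping observations. Our proof shares with Jiang's the idea that each atom supplies a direction of sensitivity, which the area formula turns into a probability bound.

The MixAR likelihood presents two further obstacles.

* The density is a ratio, so $\mathcal L$ is not concave in $G$. Moreover, convolving $G$ with a distribution of gate slopes leaves $p_G$ unchanged. A single density can therefore have representations of arbitrarily large size.
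* The windows $z_t$ overlap. A likelihood equation may telescope along the series, and then it hardly depends on the data.

Lemma A.4 deals with both.

For mixtures of experts, existing theory gives estimation rates with a bounded number of experts [Nguyen, Nguyen and Ho (2023)] and risk bounds that grow with that number [Ghosh, Nguyen and Rinaldo (2026)]. The order can be selected by merging or penalization [Do *et al.* (2025), Mendes (2026)]. We know of no earlier bound on the number of distinct experts in an unpenalized fit.

## 4 Parsimony of Critical Points

**Assumption 4.1** *We have $|X_t|\le L$ for all $t$, and each $X_t$ has a conditional density bounded by $L$ given all the other observations.*

For the processes of Section 5 this holds with $L$ of order $\log N$, after conditioning on an event of probability tending to one.

**Theorem 4.1** *There are constants $C_0,L_0$, depending only on $d$ and $\Omega$, such that the following holds in either design. Suppose Assumption 4.1 holds, $L\ge L_0$, and $L^{C_0}\le N\le e^L$. Then, with probability at least $1-e^{-L}$, for all $m$, every critical point of the* MixAR$(m;d)$ *likelihood with $\nu(G)\ge e^{-L}$ has at most $L^{C_0}$ distinct components.*

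**Remark 4.1** 1. The count is exact. It includes components of arbitrarily small weight and components arbitrarily close together.

2. Some regularity condition is needed. Place $(\theta,\theta_0,v)$ at the same corner of its range in every component. Then every choice of gate parameters is critical.

3. The mechanism is an excess of equations. Any $K$ distinct components yield one likelihood equation per free coordinate, and $K$ more for the weights. The weights enter these equations only through $F_G$. At a suitable scale, $F_G$ is described very precisely by far fewer than $K$ numbers. The system is then overdetermined, and random data are unlikely to solve it.

**Proposition 4.1** *For every $m\ge2$, in either design, $\nu(G)>0$ for Lebesgue-almost every* MixAR$(m;d)$ *parameter vector.*

## 5 Prediction and Model Specification

Consider the autoregressive design. Let $(X_t)$ be a stationary MixAR process with finitely supported mixing measure $G_0$ on $\Omega$, and assume
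$$\sum_{i=1}^d\ \max_{\omega\in\operatorname{supp}G_0}|\theta_i|<1 . \tag{2}$$
This is equivalent to the hypothesis of ZMA, Theorem 5.2, under which the lag vector is a geometrically ergodic Markov chain. Let $\pi$ be its stationary law and put $p_0=p_{G_0}$. Let $m_0$ be the least number of components in $\Omega$ needed to represent $p_0$.

Define the squared Hellinger distance $H_G^2(x)=1-\int\sqrt{p_Gp_0}\,dy$ and the prediction function $\hat y_G(x)=\int y\,p_G(y|x)\,dy$. Let $\mathcal L_m$ be the maximum of $\mathcal L$ over MixAR$(m;d)$. It is attained, because the measures with at most $m$ atoms form a compact set and components may be repeated.

We have $\mathcal L_{m+1}=\mathcal L_m$ exactly when some best fit with $m+1$ components contains two identical ones. The degeneracy rule therefore selects
$$\hat m=\min\{m:\mathcal L_{m+1}=\mathcal L_m\}.$$

**Theorem 5.1** *Assume (2) and $\nu(G_0)>0$. There is a constant $C$ such that the following hold with probability tending to one.*

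*(a) Every $G$ with $\mathcal L(G)\ge\mathcal L(G_0)$, whatever its number of components, satisfies*
$$\int\big[H_G^2+(\hat y_G-\hat y_{G_0})^2\big]\,d\pi\le(\log N)^C/N .$$

*(b) Every critical point with $\mathcal L(G)\ge\mathcal L(G_0)$ has at most $(\log N)^C$ distinct components. In particular, $\mathcal L_m$ is constant for $m\ge(\log N)^C$.*

*(c) We have $m_0\le\hat m\le(\log N)^C$, and every maximum likelihood fit with $\hat m$ components obeys the bound in (a).*

**Remark 5.1** 1. Part (a) uses the standard entropy method [cf. Wong and Shen (1995), Ghosal and van der Vaart (2001)]. The new content is in (b) and (c).

2. The rule in ZMA, Section 8.2, compares only the AR parameters, up to a tolerance. By (b), when applied to maximum likelihood fits it also stops after polylogarithmically many steps, however small the tolerance. The lower bound in (c) concerns the exact rule.

## 6 Concluding Remarks

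Beyond a polylogarithmic size, enlarging a MixAR model only makes a regular fit repeat its components. The nominal parameter count then overstates the size of the fitted model, and the onset of repetition is a valid signal to stop.

The results have limits. The exponent $C_0$ is large, so they give no numerical guarantee for series as short as the sunspot record. The gate slopes are bounded, which excludes the hard threshold limit. We do not claim that $\hat m=m_0$, and Theorem 5.1 does not cover irregular processes such as linear autoregressions. These cases and the sharp exponent remain open.

## A Proofs of Theorems

Constants $c,C>0$ depend only on $d$ and $\Omega$, and $L$ is large. Let $|\phi|_\rho$ be the supremum of $|\phi|$ on the complex polydisc of radius $\rho$ about $0$. We use two standard facts:

* $\log|\phi|_\rho$ is convex in $\log\rho$ (Hadamard's theorem).
* The Taylor polynomial $\phi^\circ$ of total degree $q$ satisfies $|\phi-\phi^\circ|_\rho\le|\phi|_{\rho_1}\sum_{j>q}(\rho/\rho_1)^j$.

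Put $\|F\|_\rho=\max(|F|_\rho,|\bar F|_\rho)$. For $\rho\ge1$, the kernel $k_\omega$ and its parameter derivatives have norm at most $e^{C\rho^2}$. On $[-L,L]^{d+1}$ we have $F_G,\bar F_G\ge e^{-CL^2}$. Fix $r\in(0,1/4)$ such that $|F_G|,|\bar F_G|\ge c$ on the polydisc of radius $4r$ for every probability measure $G$. Set
$$R=L^{4d+7}.$$

Exponentials of polynomials with non-constant differences are linearly independent over the polynomials. Hence the kernels of distinct components, together with their first parameter derivatives, are linearly independent.

Define
$$\Lambda_G(F)=\sum_t\left[\frac{F(z_t)}{F_G(z_t)}-\frac{\bar F(x_t)}{\bar F_G(x_t)}\right].$$
At a critical point, for every atom $\omega$ and each of its free coordinates $i$,
$$\Lambda_G(k_\omega)=\Lambda_G(\partial k_\omega/\partial\omega_i)=0. \tag{3}$$

For a function $\phi(z)$, let $\Psi\phi=\nabla\phi$ in the regression design. In the autoregressive design let
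$$\Psi\phi(X_{t-d},\dots,X_{t+d})=\frac{\partial}{\partial X_t}\sum_{i=0}^d\phi(z_{t+i}).$$
Put $\psi_F=\Psi(F/F_G-\bar F/\bar F_G)$. The values of $\psi_F$ at blocks of observations are derivatives of $\Lambda_G(F)$ in the data, with $G$ held fixed.

**Proof of Theorem 4.1:** Steps $1^0$ and $2^0$ select $K$ atoms and a much shorter description of $F_G$. Steps $3^0$ and $4^0$ show that a fixed fraction of the $K$ weight equations respond independently to the data. Step $5^0$ bounds the volume of the data that can solve such a system. Step $6^0$ combines these facts.

### Step $1^0$: Growth of exponential sums

The Wronskian method used here is classical [cf. Voorhoeve, van der Poorten and Tijdeman (1975)].

**Lemma A.1** *Let $Q_1,\dots,Q_K$ be polynomials of degree at most two, with coefficients bounded by $C$ and homogeneous quadratic parts $Q_j^{(2)}$. Every linear combination $\phi$ of the $e^{Q_j}$ satisfies*
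$$|\phi(z)|\le|\phi|_r\exp\Big\{CK^5(1+|z|)+\max_j\operatorname{Re}Q_j^{(2)}(z)\Big\}.$$

*Proof.* Restrict to the complex line through $z$. We may then take $Q_j(t)=\beta_jt+\gamma_jt^2$ distinct, and $z>0$.

The Wronskian of $e^{Q_1},\dots,e^{Q_j}$ is $P_je^{Q_1+\dots+Q_j}$, where $P_j\ne0$ is a polynomial of degree at most $j^2$. Put $P_0=1$, $\phi_0=\phi$ and
$$\phi_j=\dot\phi_{j-1}-\big(\dot Q_j+\dot P_j/P_j-\dot P_{j-1}/P_{j-1}\big)\phi_{j-1}.$$
The map $\phi\mapsto\phi_j$ is the monic differential operator of order $j$ that annihilates the first $j$ exponentials. Hence $\phi_K=0$.

The $P_j$ have at most $K^3$ zeros in all. Choose a line $\operatorname{Im}t=\tau\in[0,r/2]$, and a circle about $z$ of radius in $[1,2]$, both at distance at least $cK^{-3}$ from these zeros. On the line and the circle, $\Phi=(\phi_0,\dots,\phi_{K-1})$ satisfies
$$\dot\Phi=(\operatorname{diag}(2\gamma_jt)+B(t))\Phi,\qquad\|B(t)\|\le CK^5 .$$
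Cauchy's estimate, on discs about $i\tau$ whose radii decrease in steps of $cK^{-4}$, gives $|\Phi(i\tau)|\le(CK^5)^K|\phi|_r$.

Along $t=\sigma+i\tau$, $\sigma\ge0$, the derivative of $\log|\Phi|$ is at most $2\sigma\max_j\operatorname{Re}\gamma_j+CK^5$. Integrate until the line leaves the circle. Going around the circle adds at most $C(K^5+z)$ to $\log|\Phi|$. The maximum principle finishes the proof. ■

### Step $2^0$: Choice of scale

**Lemma A.2** *Fix integers $M\ge2$ and $A\ge1$. There is $C_1=C_1(d,M,A)$ such that, for large $L$, the following holds whenever $G$ has more than $L^{C_1}$ atoms. There are integers $K,\Gamma$, with $M\mid K$, $R^3\le K\le L^{C_1}$ and $R^3\le\Gamma\le K^6$, such that:*

*(i) The span $E$ of the kernels of some $K$ atoms satisfies $\|F\|_R\le e^\Gamma\|F\|_r$ for all $F\in E$.*

*(ii) Some combination $F_*$ of $K/M-1$ kernels, with coefficients in $[-1,1]$, satisfies $\|F_G-F_*\|_R\le e^{-A\Gamma}$.*

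*Proof.* We use the maximal volume principle [cf. Goreinov and Tyrtyshnikov (2001)]. Let $V_j>0$ be the maximum of $|\det(l_i(k_{\omega_n}))|$ over $j$ atoms $\omega_n$ and $j$ real linear functionals $l_i$ of norm at most one for $\|\cdot\|_R$. Let $E_j$ be the span of a maximizing set of kernels. Put $\eta_j=\log(V_{j-1}/V_j)$.

Cramer's rule gives
$$\max_n|\mu_n|\le je^{\eta_j}\|F\|_R\qquad\text{for }F=\sum_n\mu_nk_{\omega_n}\in E_j. \tag{4}$$
It also shows that interpolating the kernel of any atom from $E_{j-1}$, at the maximizing functionals, gives coefficients in $[-1,1]$ and error at most $e^{-\eta_j}$. By averaging, the same approximation holds for $F_G$.

If $j>2(q+1)^{d+1}$, some non-zero $F\in E_j$ has the degree $q$ Taylor polynomials of both $F$ and $\bar F$ equal to zero. Then $\|F\|_R\le2^{-q}je^{CR^2}\max|\mu_n|$, and (4) yields
$$\eta_j\ge cj^{1/(d+1)}-CR^2. \tag{5}$$

Let $\Gamma_j$ be the maximum of $\log(\|F\|_R/\|F\|_r)$ on $E_j$. Set $b=1+8AM^7$ and $K_0=\lceil R^{3b(d+1)}\rceil$. For $j\ge K_0$, Lemma A.1 gives $\Gamma_j\le j^6$, and (5) gives $\eta_j\ge2AR^3$. Hadamard's theorem at the radii $r,R,R^b$, together with (4) and (5), gives
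$$\Gamma_j\le\frac2{b-1}\big(\eta_j+2\log j+CR^{2b}\big)\le\frac{\eta_j}{2AM^7}.$$

Put $K_i=M^iK_0$. Suppose that $\eta_{K_i}<2A\Gamma_{K_{i+1}}$ for all $i\le I$. Then $\eta_{K_{i+1}}\ge M^7\eta_{K_i}$ for these $i$, so
$$M^{7I}\le\eta_{K_I}\le2A(M^{I+1}K_0)^6 .$$
This forces $M^I\le2AM^6K_0^6$. Hence $\eta_{K_i}\ge2A\Gamma_{K_{i+1}}$ for some $i$ with $K_{i+1}\le L^{C_1}$. Take $K=K_{i+1}$, $E=E_K$ and $\Gamma=\lceil\max(\Gamma_K,R^3)\rceil$. ■

### Step $3^0$: Sensitivity of the likelihood equations

We first control telescoping. The *length* $l$ of a non-zero multi-index $\alpha\in\mathbb Z_+^d$ is the distance between its first and last non-zero positions. Let $\alpha^{(1)},\dots,\alpha^{(d-l)}$ be its translates, where $\alpha^{(i)}$ starts at position $i$. For a function $h(x)$ put
$$S_\alpha h=\sum_i\partial^{\alpha^{(i)}}h(0),\qquad [h]_\rho=\sum_\alpha\frac{|\partial^\alpha h(0)|}{\alpha!}\rho^{|\alpha|},\qquad [h]^*_\rho=\sum_{\alpha\ne0}\frac{|S_\alpha h|}{\alpha!}\rho^{|\alpha|}.$$
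The norm $[\cdot]_\rho$ is submultiplicative, and $[h]^*_\rho\le d[h]_\rho$.

In the autoregressive design, $S_\alpha h$ is a derivative of $\Psi h$ at zero. Its multi-index is a reflected translate of $\alpha$ with one unit removed. Cauchy's estimate therefore gives
$$[h]^*_\rho\le C|\Psi h|_r\qquad(\rho\le r/2). \tag{6}$$

**Lemma A.3** *There are $q_0$ and $C$, depending only on $d$, such that $[h]_\rho\le C\rho\sum_j[\partial_jh]^*_\rho$ whenever $[h]_\rho<\infty$ and $h$ vanishes to order $q_0$ at zero.*

*Proof.* Fix $l$. For $\xi=(\xi_0,\dots,\xi_l)$, let $T(\xi)$ be the $d\times(d-l)$ matrix with entries $T_{ji}=\xi_{j-i}$, taken as zero unless $0\le j-i\le l$. It represents multiplication by the polynomial $\sum\xi_nt^n$, so it is injective for every complex $\xi\neq0$.

Apply the Nullstellensatz to its maximal minors, and then Cramer's rule. This gives an integer $q$, which we take common to all $l$, and matrices $B_n$, homogeneous of degree $q-1$, with
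$$\xi_n^qI=B_n(\xi)T(\xi). \tag{7}$$

Put $q_0=2dq$. Let $\gamma$ have length $l$ and $|\gamma|\ge q_0$. Write it as a translate of $\delta+qe_n\in\mathbb Z_+^{l+1}$, where $n$ marks a largest entry. Then $\delta$ still has length $l$.

Let $h^{(i)}$ be $h$ as a function of $x_i,\dots,x_{i+l}$, with the other variables set to zero. Apply (7) with $\xi=\partial$ to the vector $(\partial^\delta h^{(i)})_i$, and evaluate at zero. This writes $\partial^\gamma h(0)$ as a combination, with bounded coefficients, of the quantities
$$S_\alpha(\partial_jh)-\sum_{i:\ j\notin[i,i+l]}\partial^{\alpha^{(i)}+e_j}h(0),\qquad\alpha=\delta+\beta,\quad|\beta|=q-1 .$$
Here $\alpha!\le\delta!\,|\gamma|^{q-1}\le C\gamma!$. Each index $\alpha^{(i)}+e_j$ in the sum has length greater than $l$, degree $|\gamma|$ and factorial $\alpha!$. Each term occurs for boundedly many $\gamma$.

Let $N_l$ be the part of $[h]_\rho$ coming from indices of length $l$. Summing over $\gamma$ gives
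$$N_l\le C\rho\sum_j[\partial_jh]_\rho^*+C\sum_{n>l}N_n .$$
Descending induction on $l$ completes the proof. ■

**Lemma A.4** *There are $c_2\in(0,1)$ and $C_2$ with the following property. Let $E$ be spanned by $K\ge C_2$ distinct kernels and satisfy Lemma A.2(i), with $\Gamma\ge1$. Suppose $\nu(G)\ge e^{-\Gamma}$. Then every subspace $E_0\subset E$ of codimension at most $c_2K$ contains an $F$ with $\|F\|_R=1$ and $|\psi_F|_r\ge e^{-C_2\Gamma}$.*

*Proof.* Suppose that $|\psi_F|_r\le\kappa\|F\|_R$ on $E_0$, with $\kappa\le1$. We bound $\kappa$ from below.

Let $\mathcal G$ consist of the monomials in $\omega$ of degree at most three, together with their products with each $a_j$. For a signed measure $\mu$ on the $K$ components and $g\in\mathcal G$, put
$$f_g=F_{g\mu}/F_G,\qquad h_g=\bar F_{g\mu}/\bar F_G.$$
Take $c_2=1/(2|\mathcal G|)$. By counting dimensions, choose $\mu\ne0$ such that, for all $g\in\mathcal G$, we have $F_{g\mu}\in E_0$, $f_g(0)=0$, and $h_g$ vanishes to order $q_0$ at zero. Normalize so that $\max_g\|F_{g\mu}\|_R=1$.

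Write $\phi\approx0$ if $|\phi|_r\le\kappa^ce^{C\Gamma}$. It suffices to prove that $f_g\approx0$ and $h_g\approx0$ for all $g\in\mathcal G$. Property (i) then gives $e^{-\Gamma}\le\kappa^ce^{C\Gamma}$, as required.

*Rules for $\approx$.* All functions below are bounded by $C$ on the polydisc of radius $3r$. By Hadamard's theorem, the radius $r$ in the definition may be replaced by any fixed radius in $(0,2r]$. So the relation survives differentiation, as well as sums and multiplication by bounded functions.

There is also a cancellation rule: if $W\phi\approx0$ and $|W|_r\ge e^{-C\Gamma}$, then $\phi\approx0$. To see this, scale both functions to be at most one on the polydisc of radius $2r$ in $\mathbb C^n$. The Poisson inequality bounds the mean of $-\log|\phi|$ over the torus of radius $2r$ by $-3^n\log|\phi|_r$, and likewise for $W$. Hence $|W\phi|_{2r}\ge(|W|_r|\phi|_r)^{3^n}$.

The functions defining $\nu(G)$ may be cancelled. Indeed, after multiplication by a fixed power of $F_G$ or $F_G\tilde F_G$ they are entire and bounded by $C$ at radius 2, so Hadamard's theorem applies. In the autoregressive design $w$ may be cancelled too, since $|W_1|_r\le C|w|_{2r}$. We use these rules a bounded number of times.

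*Identities.* The kernel $k=k_\omega$ satisfies $v\partial_yk+(y-\theta^Tx-\theta_0)k=0$ and $\partial_ik=a_ik-\theta_i\partial_yk$, where $\partial_i=\partial/\partial x_i$. With $\zeta=\log\bar F_G$, it follows that
$$(\partial_y+\lambda_y)f_{vg}+yf_g-\sum_{i=1}^dx_if_{\theta_ig}-f_{\theta_0g}=0, \tag{8}$$
$$(\partial_i+\lambda_i)f_g-f_{a_ig}+(\partial_y+\lambda_y)f_{\theta_ig}=0, \tag{9}$$
$$(\partial_i+\zeta_i)h_g=h_{a_ig}. \tag{10}$$

*Regression design.* Here $f_g\approx h_g$, and $h_g$ does not depend on $y$. Let $\deg g\le2$. Applying $\partial_y^2$ to (8) gives $\lambda_{yyy}h_{vg}\approx0$, so $h_{vg}\approx0$. Applying $\partial_y$ then gives $h_g\approx0$, and (10) gives $h_{a_ig}\approx0$.

Now (9) reads $\lambda_yh_{\theta_ig}\approx0$, and two derivatives in $y$ give $h_{\theta_ig}\approx0$. Finally (8) gives $h_{\theta_0g}\approx0$. Repeating the argument with $a_j\mu$ in place of $\mu$ covers all of $\mathcal G$.

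*Autoregressive design.* Call $\phi$ *split* if $\phi_y'\approx0$. The derivative of $\Psi\phi$ in $X_{t+d}$ is $\phi_y'(z_{t+d})$. Hence every $f_g$ is split. We claim that
$$\phi\text{ split and }\partial_y^2(\lambda_y\phi)''\approx0\quad\Longrightarrow\quad\phi\approx0. \tag{11}$$
Indeed, $(\lambda_y\phi)''=w\phi+2\lambda_y'\phi'+\lambda_y\phi''$. The hypotheses therefore give
$$w\phi\approx\alpha_1\lambda_y'+\alpha_2\lambda_y+\alpha_3y+\alpha_4,\qquad\phi-\tilde\phi\approx\alpha_0,$$
where the $\alpha_i$ do not depend on $y$. Multiply the first relation by $\tilde w$, and subtract $w$ times its tilde version. The result is a linear relation among the functions (1), with coefficients $\alpha_0,-\alpha_i,\tilde\alpha_i$. Differentiate it up to eight times in $y$, apply Cramer's rule, and cancel $W_1$. All coefficients are then $\approx0$. Thus $w\phi\approx0$, which proves (11).

Let $\deg g\le2$. Differentiating (8) twice in each of $y$ and $x_d$, and using (11), gives $f_{vg}\approx0$. Differentiating (8) once in each then gives
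$$f_g'\approx\partial_yf_{\theta_dg},\qquad\text{and hence}\qquad f_g''\approx0. \tag{12}$$
If $\deg g\le1$, differentiating (8) twice in $x_d$ now gives $f_{\theta_dg}'\approx0$.

Next we show that
$$\deg g\le1\text{ and }f_g'\approx0\quad\Longrightarrow\quad f_g\approx0. \tag{13}$$
Put $U=f_g$ and $V=f_{\theta_dg}$, so that $U'\approx V'\approx V_y\approx0$. Differentiating (9) with $i=d$ twice in $x_d$ gives $\lambda'''U+wV\approx0$. A further derivative in $y$ gives $w'U+\lambda'''U_y+w_yV\approx0$. Eliminating $\lambda'''$, we obtain
$$U^2w'+UVw_y-U_yVw\approx0 .$$
The three coefficients have $x_d$-derivatives $\approx0$. Cramer's rule gives $W_2U^2\approx0$, which proves (13).

Apply (13) to $g=\theta_d$. By (12) we get $f_1'\approx0$, and (13) then gives $f_1\approx0$.

Now suppose $f_g\approx0$ with $\deg g\le2$. By (9), $\lambda_yf_{\theta_ig}$ is split, so $f_{\theta_ig}\approx0$ by (11). Then (9) and (8) give $f_{a_ig}\approx0$ and $f_{\theta_0g}\approx0$. By induction, $f_g\approx0$ for $\deg g\le3$. Repeating the argument with $a_j\mu$ covers all of $\mathcal G$.

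It follows that $\Psi h_g\approx0$ for all $g\in\mathcal G$. For $\deg g\le3$, Lemma A.3, (6) and (10) give
$$[h_g]_\rho\le C\rho\sum_j|\Psi h_{a_jg}|_r+C\rho\,[h_g]_\rho ,$$
with $C$ independent of $\rho\le r/2$. A small fixed $\rho$ yields $h_g\approx0$. Finally, (10) yields $h_{a_jg}\approx0$. ■

### Step $4^0$: Passing to the sample

Cut the data into disjoint consecutive blocks $U_b$ of length $n$. Take $n=2d+1$ in the autoregressive design and $n=d+1$ in the regression design.

**Lemma A.5** *Let $q_*\ge L$ and $N\ge q_*^{2d+4}$. With probability at least $1-e^{-2L}$, the following holds for all $B\in[L,q_*]$ and all entire $\chi$ that are real on $\mathbb R^n$. If $|\chi|_{R/2}\le e^B$ and $|\chi|_1\ge e^{-B}$, then $\max_b|\chi(U_b)|\ge e^{-CB}$.*

*Proof.* Let $V=[-L,L]^n$. The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_V|P|\le(4n|V|/|S|)^q\sup_S|P|$$
for real polynomials $P$ of degree at most $q$ and measurable $S\subset V$.

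Put $\delta=L^{-(4d+3)q}$ and let $\sup_V|P|=1$. Given the earlier blocks, $U_b$ has density at most $L^n$. So $|P(U_b)|\le\delta$ has conditional probability at most $1/2$. The polynomials of norm one have a $\delta/2$-net of size $\exp(Cq^{n+1}\log L)$, and there are at least $q_*^{n+2}$ blocks.

Take a union bound, and use Bernstein's inequality $|P|_1\le C^q\sup_V|P|$. With the stated probability,
$$\max_b|P(U_b)|\ge L^{-(4d+4)q}|P|_1\qquad\text{whenever }\deg P\le q,\ 1\le q\le q_* .$$
Apply this to the Taylor polynomial of $\chi$ of degree $q=\lceil3B/\log L\rceil$. Its error at radius $L$ is at most $e^BL^{-(4d+5)q}\le L^{-(4d+4)q}e^{-2B}$, and the claim follows. ■

### Step $5^0$: A volume bound

The next lemma is a quantitative Sard argument in the spirit of Yomdin and Comte (2004). We write $\Pi$ for orthogonal projection.

**Lemma A.6** *Let $2\le2n\le s\le K$ and $0<\varepsilon\le1$. Let $\mathbf e:\mathbb R^{2d+2}\to\mathbb R^J$ be polynomial. Let $\ell:\mathbb R^s\times\mathbb R^n\to\mathbb R^J$ be rational with a common denominator. Suppose all degrees are at most $\Delta$. Let $Y$ be the set of $\xi\in\mathbb R^s$ for which there are $\gamma\in(-C,C)^n$ and $\omega_1,\dots,\omega_K\in\Omega$ such that the denominator is non-zero at $(\xi,\gamma)$ and:*

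*(a) The vectors $\mathbf e(\omega_j)$ and their derivatives in free coordinates are linearly independent. Let $\mathcal T$ be their span, and let $\mathcal E$ be the span of the $\mathbf e(\omega_j)$.*

*(b) $|\Pi_{\mathcal T}\ell|<\varepsilon$.*

*(c) Every first partial derivative of $\ell$ has norm less than one.*

*(d) The vectors $\Pi_{\mathcal E}\partial\ell/\partial\xi_i$ span a parallelepiped of $s$-volume greater than $\tau^s$.*

*Then $\operatorname{Leb}(Y)\le(JK\Delta)^{CK}(\sqrt\varepsilon/\tau)^s$.*

*Proof.* Fix the face of $\Omega$ containing each $\omega_j$ in its relative interior. There are at most $C^K$ choices. Let $u$ collect $\gamma$ and the free coordinates, so that $\dim u\le CK$.

Express the projections through Gram matrices. The conditions then define an open set $V=\{(\xi,u):P_i>0\text{ for all }i\}$, using at most $CK$ polynomials of degree at most $(K\Delta)^C$. On $V$, the map $\sigma=\Pi_{\mathcal T}\ell$ is rational, with the same degree bound.

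The function $\sum_i\log P_i+\beta^Tu$ attains a maximum on each non-empty fibre of $V$ over $\xi$. By the theorems of Sard and Fubini, we can fix $\beta$ so that all its critical points in $u$ are non-degenerate for almost every $\xi$. The non-degenerate critical points form an $s$-dimensional manifold $\mathcal C\subset V$, whose projection covers almost all of the projection of $V$. It suffices to bound $\int_{\mathcal C}|d\xi_1\wedge\dots\wedge d\xi_s|$.

Differentiate the identity $\langle\ell-\sigma,\mathbf e(\omega_j)\rangle=0$. The terms from $d\mathbf e(\omega_j)$ vanish, because $\ell-\sigma\perp\mathcal T$. Therefore
$$\Pi_{\mathcal E}\,\partial_\xi\ell\,d\xi=\Pi_{\mathcal E}\,(d\sigma-\partial_\gamma\ell\,d\gamma).$$
Pair this with an orthonormal basis of the span of the vectors in (d), and take the wedge product. By (c) and (d),
$$\tau^s|d\xi_1\wedge\dots\wedge d\xi_s|\le\sum_\chi|d\chi_1\wedge\dots\wedge d\chi_s| .$$
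Here $\chi$ runs over the at most $(n+J)^s$ tuples of distinct coordinates of $(\gamma,\sigma)$.

At least half the entries of each tuple come from $\sigma$. By (b), the image of $\chi$ has volume at most $C^s\varepsilon^{s/2}$. The regular preimages in $\mathcal C$ of any value are non-degenerate solutions of a square system of at most $CK$ polynomial equations, each of degree at most $(K\Delta)^C$. Bézout's theorem bounds their number by $(K\Delta)^{CK}$. The area formula gives the result. ■

### Step $6^0$: Conclusion

Fix an integer $M\ge4(2d+3)/c_2$. The integer $A$ is chosen below. Take $q_*=L^{7C_1}$ and $C_0=7C_1(2d+4)$, and work on the event of Lemma A.5.

Suppose a critical point $G$ has $\nu(G)\ge e^{-L}$ and more than $L^{C_0}$ atoms. Take $K,\Gamma,E,F_*$ from Lemma A.2, and put $s=\lfloor c_2K\rfloor$ and $\varepsilon=e^{-A\Gamma}$. Since $\Gamma\ge R^3$, every factor of the form $NK^Ce^{CR^2}$ below is at most $e^{\Gamma/2}$.

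*Sensitivity at the data.* Let $E_0\subset E$ have codimension at most $s$, and take $F$ from Lemma A.4. Multiply a largest component of $\psi_F$ by $(F_G\bar F_G)^2$ at each window in the block. The product is entire and satisfies Lemma A.5 with $B=(C_2+1)\Gamma$. Hence, for some $t$,
$$F\in E_0,\qquad\|F\|_R=1,\qquad|\partial\Lambda_G(F)/\partial X_t|\ge e^{-C_3\Gamma}. \tag{14}$$
The constant $C_3$ does not depend on $A$. We fix $A\ge2C_3+8$.

*Reduction to polynomials.* Let $F$ be any combination of at most $K$ kernels and their first parameter derivatives. It is a limit of combinations of $CK$ kernels, so Lemma A.1 applies to it. Let $F^\circ$ be its Taylor polynomial of degree $K^{13}$, and put
$$F^\bullet(x)=\int_{-K^6}^{K^6}F^\circ(x,y)\,dy.$$
Lemma A.1 gives $|F|_{2K^6}\le e^{CK^{12}}\|F\|_R$. It also gives $|F(x,y)|\le e^{-cy^2}\|F\|_R$ for $x$ in the polydisc of radius $R$ and real $|y|\ge K^6$. Therefore
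$$|F-F^\circ|_R+|\bar F-F^\bullet|_R\le e^{-K^{10}}\|F\|_R. \tag{15}$$

Let $\mathbf v(F)\in\mathbb R^J$, with $J\le K^C$, list the coefficients of $F^\circ(Rz)$ and $F^\bullet(Rx)$. By (15) and Parseval's identity,
$$\|F\|_R/(2\sqrt J)\le|\mathbf v(F)|\le2\|F\|_R. \tag{16}$$

Use $1/v$ in place of $v$ as a coordinate, so that $\Omega$ remains a box. Then $\mathbf e(\omega)=\mathbf v(k_\omega/k_\omega(0))$ is polynomial of degree at most $3K^{13}$. Condition (a) of Lemma A.6 holds for our $K$ atoms, by (16) and linear independence.

Write $F_*$ as a combination of the normalized kernels $k_\omega/k_\omega(0)$. Let $\gamma$ list its coefficients and components. Then $\gamma$ has bounded entries and dimension $n\le(2d+3)K/M\le s/2$. Define $\ell(X,\gamma)$ by its pairing with the coefficient vector of any pair of polynomials $P(Rz),Q(Rx)$:
$$e^{-\Gamma}\sum_t\left[\frac{P(z_t)}{F_*^\circ(z_t)}-\frac{Q(x_t)}{F_*^\bullet(x_t)}\right].$$
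This is rational in $(X,\gamma)$, of degree at most $\Delta=CNK^{13}$.

*The remaining conditions.* By (15) and Lemma A.2(ii), $F_*^\circ$ and $F_*^\bullet$ are within $2\varepsilon$ of $F_G$ and $\bar F_G$ at radius $R$. So the denominators are at least $e^{-CL^2}$ at the data. Their first derivatives there are at most $e^{CR^2}$, and (c) follows. The same estimates give
$$\big|e^\Gamma\langle\ell,\mathbf v(F)\rangle-\Lambda_G(F)\big|\le\varepsilon e^{\Gamma/2}\|F\|_R. \tag{17}$$
By Cauchy's estimate, (17) also holds after differentiating in any $X_t$. Condition (b) follows from (3), (16) and (17).

For (d), choose $F_i$ and $t_i$ successively for $i=1,\dots,s$, by applying (14) to
$$E_0=\{F\in E:\langle\partial\ell/\partial X_{t_j},\mathbf v(F)\rangle=0\text{ for }j<i\}.$$
The matrix $\langle\partial\ell/\partial X_{t_j},\mathbf v(F_i)\rangle$ is triangular. By (17), its diagonal entries have modulus at least $e^{-(C_3+1)\Gamma}/2$. In particular the $t_i$ are distinct. By (16), condition (d) holds for $\xi=(X_{t_1},\dots,X_{t_s})$ and $\tau=e^{-(C_3+2)\Gamma}$.

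*Probability.* We have shown that $\xi\in Y$. The set $Y$ is determined by $K$, $\Gamma$, the indices $t_i$ and the other observations, and does not depend on $G$ or $m$. The event $\{\xi\in Y\}$ is semialgebraic, hence measurable.

For fixed $K,\Gamma,t_1,\dots,t_s$, the conditional density of $\xi$ given the other observations is at most $L^s$. Lemma A.6 gives
$$\mathbb P(\xi\in Y)\le L^s(JK\Delta)^{CK}e^{-2\Gamma s}\le e^{CLs-2\Gamma s}.$$
There are at most $N^s\le e^{Ls}$ choices of indices, and at most $L^{7C_1}$ choices of $(K,\Gamma)$. Since $\Gamma\ge R^3$, the union has probability at most $e^{-2L}$. Adding the exceptional probability in Lemma A.5 proves Theorem 4.1. ■

**Proof of Proposition 4.1:** The functions $W_1,W_2,\lambda_{yyy}$ are real analytic in their arguments and in the parameters, throughout the region of positive variances. It therefore suffices to find one model, not necessarily in $\Omega$, for which none of them vanishes identically.

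Take two equally weighted components with $a=0$, $\theta=\pm e_d$, $\theta_0=0$ and $v=1$. Split one of them into copies if $m>2$. Writing $x=x_d$ and $T=\tanh xy$, we have
$$\lambda_y=xT-y,\qquad\lambda_y'=T+xy(1-T^2),\qquad w=2y(1-T^2)(1-xyT).$$
Clearly $\lambda_{yyy}\not\equiv0$.

Fix $x>\tilde x>0$. A linear relation among the functions (1) has the form $c_0+P/w+Q/\tilde w=0$. Here $P=c_1\lambda_y'+c_2\lambda_y+c_3y+c_4$, and $Q$ is a similar combination at $\tilde x$.

As $y\to\pm\infty$, we have $w=O(y^2e^{-2x|y|})$ and $Q/\tilde w=O(e^{2\tilde x|y|})$. So $P\to0$ at both ends. This forces $c_1+c_2x=c_3-c_2=c_4=0$, and hence
$$P/w=\frac{c_1x}{2(1-xyT)}.$$
Now $Q/\tilde w$ is bounded at infinity, so it has the same form with $\tilde x$ in place of $x$. The two fractions have different real poles, so all coefficients vanish. Linearly independent analytic functions have a non-zero Wronskian, so $W_1\not\equiv0$.

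Finally, $w=y\phi(xy)$, where $\dot\phi/\phi\to\mp2$ at $\pm\infty$. At $y=1$ the functions $w,w',w_y$ are $\phi,\dot\phi,\phi+x\dot\phi$. The two limits show that these are linearly independent, so $W_2\not\equiv0$. ■

**Proof of Theorem 5.1:** Constants may now depend on $G_0$.

$1^0$. *The data.* Iterating the recursion and using (2) bounds $|X_t|$ by $\sum_jc_j(1+|\epsilon_{t-j}|)$, with summable $c_j$ and standard Gaussian $\epsilon_t$. So $X_t$ is sub-Gaussian, and the event
$$\mathcal A=\{|X_t|\le\log N\text{ for }1-d\le t\le N\}$$
has probability tending to one.

Condition on $\mathcal A$ and on all these variables except one $X_t$ with $t\ge1$. Its density is proportional to a product of at most $d+1$ factors $p_0$. The logarithmic derivative of this density is at most $C\log N$ in modulus, so the density is at most $C\log N$. Thus Assumption 4.1 holds given $\mathcal A$, with $L=C\log N$.

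$2^0$. *Part (a).* Write $\mathcal R(G)=\int H_G^2\,d\pi$. Truncate the Taylor series of $F_G(Lz)$ and $\bar F_G(Lx)$ at degree $CL^2$, and round the coefficients to precision $e^{-CL^2}$. Choosing one measure for each possible outcome gives a family of at most $\exp(L^C)$ measures. Every $G$ has a representative $G_1$ in the family with
$$|\log p_G-\log p_{G_1}|\le1/N\quad\text{on }[-L,L]^{d+1}.$$
Then $|\mathcal L(G)-\mathcal L(G_1)|\le1$ on $\mathcal A$. Also $|\mathcal R(G)-\mathcal R(G_1)|\le C/N$, by the Cauchy–Schwarz inequality outside the cube.

For fixed $G_1$, the product $\prod_t\sqrt{p_{G_1}/p_0}\,(z_t)/(1-H^2_{G_1}(x_t))$ has mean one. So, except with probability $e^{-u}$,
$$\sum_tH^2_{G_1}(x_t)\le\tfrac12\big(\mathcal L(G_0)-\mathcal L(G_1)\big)+u .$$

A stationary geometrically ergodic chain is exponentially $\beta$-mixing [see Bradley (2005), Section 3]. Hence $n\ge N/(2L^2)$ states, spaced $\lceil L^2\rceil$ apart, are within total variation $o(1)$ of an independent sample from $\pi$. For an independent sample, the bound $e^{-h}\le1-h/2$ on $[0,1]$ gives
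$$n\mathcal R(G_1)/2\le\sum H^2_{G_1}(x_t)+u,$$
except with probability $e^{-u}$.

Take $u=L^C+L$ and a union bound over the family. It follows that $\mathcal R(G)\le L^C/N$, with a larger $C$, whenever $\mathcal L(G)\ge\mathcal L(G_0)$. The Cauchy–Schwarz inequality gives $(\hat y_G-\hat y_{G_0})^2\le C(1+|x|^2)H_G^2$. Splitting the integral at $|x|=L$ proves (a).

$3^0$. *Part (b).* The functions $\mathcal R$ and $\nu$ are continuous on the weakly compact set of probability measures on $\Omega$. If $\mathcal R(G)=0$, then $p_G=p_0$ and so $\nu(G)=\nu(G_0)$. By (a), with probability tending to one, every $G$ with $\mathcal L(G)\ge\mathcal L(G_0)$ has $\nu(G)\ge\nu(G_0)/2$. Theorem 4.1 gives the bound on the number of components.

For $m\ge m_0$, every maximizer is such a critical point. This gives the constancy of $\mathcal L_m$ and the upper bound on $\hat m$.

$4^0$. *Part (c).* Suppose $\mathcal L_{m+1}=\mathcal L_m$ for some $m<m_0$, and let $G$ attain $\mathcal L_m$. Adding a small mass at any $\omega\in\Omega$ cannot increase the likelihood, so $\Lambda_G(k_\omega)\le0$. Integrating against $G_0$ gives
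$$0\ge\frac1N\sum_t\frac{\bar F_{G_0}}{\bar F_G}(x_t)\Big(\frac{p_0}{p_G}(z_t)-1\Big)\ge\frac1N\sum_t\frac{\bar F_{G_0}}{\bar F_G}(x_t)\log\frac{p_0}{p_G}(z_t).$$
The last summand is continuous in $G$ and has the integrable envelope $Ce^{C|x|}(1+|z|^2)$. By the ergodic theorem and compactness, the last average converges uniformly in $G$ to
$$\int\frac{\bar F_{G_0}}{\bar F_G}(x)\,\mathrm{KL}\big(p_0(\cdot|x)\,\|\,p_G(\cdot|x)\big)\,\pi(dx).$$
This limit is continuous and strictly positive on the compact set of measures with fewer than $m_0$ atoms. Hence $\mathbb P(\hat m<m_0)\to0$. When $\hat m\ge m_0$ we have $\mathcal L_{\hat m}\ge\mathcal L(G_0)$, and (a) applies. ■
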